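# Does Optimal Prediction Memorize in Nonlinear Models? Smoothness in the Inputs Sets the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Bayes-optimal predictor memorizes its training labels, for general priors on nonlinear regression functions and with no relation imposed between dimension and sample size. Our main result is a structure theorem: for Gaussian inputs, the posterior predictive law is asymptotically the law of a function of Gaussian variables that is as smooth as the regression function. For every prior on polynomials of bounded degree, it follows that the optimal predictor memorizes exactly when its prediction error is large relative to the noise, and we find the sharp exponent. For analytic models at low noise, the predictor either learns the signal or memorizes the data, and this dichotomy fails just below analyticity. For Lipschitz models with log-Sobolev inputs, it memorizes at least an explicit fraction of the noise. The results apply to neural networks of any fixed depth.

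## 1 Introduction

Should a well-trained model fit the noise in its labels? Classical statistics advises against it, and the literature on benign overfitting shows that it can be harmless [BLLT20]. Cheng, Duchi and Kuditipudi [CDK22] showed that it can even be required. For linear models, Cheng and Barber [CB26] reconciled these positions through the prior: the optimal estimator memorizes when the noise variance is below the inverse Fisher information of the prior, and avoids overfitting when the noise variance exceeds the prior variance. They asked what happens between these thresholds, and what happens in general model classes.

We address both questions in the model
$$y_i=f(x_i)+\sigma\tau_i,\qquad i=1,\dots,n,$$
where the inputs are i.i.d., the $\tau_i$ are standard Gaussian, and the function $f$ is drawn from a prior $\pi$.

Nonlinear models raise two difficulties. First, the Fisher information of $(f(x_1),\dots,f(x_n))$ is often of no use. It is infinite for every discrete prior, and also for $f(x)=(\theta^\top x)^2$ with $\theta$ uniform on a sphere. Second, a hard prediction problem need not lead to memorization. If $f(x)=\operatorname{sign}(\theta^\top x)$ and $\sigma$ is small, rounding removes the noise from the training labels, however poorly $\theta$ is known.

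We show that the relevant regularity is that of $f$ as a function of $x$. The prior itself may be arbitrarily singular. With $\hat f$ the posterior mean given the data $D$, the determining quantities are
$$\text{Posterior variance: }\ \mathsf V=\mathbb E\big[\|f-\hat f\|^2\mid D\big],\qquad\quad \text{Noise share: }\ \mathsf R=\mathbb E\,\frac{\sigma^2}{\sigma^2+\mathsf V}.$$
Thus $\mathsf R$ is the fraction of the optimal test error that is due to noise. Up to terms that vanish as $n\to\infty$, the training error of $\hat f$ behaves as follows.

| Functions in the model | Inputs | $\mathsf{Train}(\hat f)/\sigma^2$ |
|---|---|---|
| arbitrary | arbitrary | at least $\mathsf R$ |
| small Hessian, e.g. wide deep networks | Gaussian | equal to $\mathsf R$ |
| polynomials of degree $q$ | Gaussian | at most $C_q\mathsf R^{1/(2q)}$ |
| analytic | Gaussian | small at low noise, unless $\mathsf V$ is small |
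| $L$-Lipschitz, e.g. ReLU networks | log-Sobolev | at most $1-\mathbb E\mathsf V/(\sigma^2+L^2)$ |

The last four rows have a common source. After many observations, fixing an input and resampling the function from the posterior is statistically equivalent to fixing many posterior samples and resampling the input. Regularity in $x$ therefore passes to the posterior law of $f(x)$.

### 1.1 Related work

Feldman [F20] showed that memorization is necessary in long-tailed classification, and [CDK22, CB26] treat linear regression. Bubeck and Sellke [BS21] use isoperimetry to bound the size of a smooth model that fits below the noise level. We use isoperimetry to show that the optimal predictor does fit below it.

For linear models with product priors, the identity $\mathsf{Train}=\sigma^2\mathsf R$ corresponds to the relation between measurement and signal MMSE in [BMDK20]. Reeves and Pfister [RP19] derive Gaussian predictive laws in that setting from posterior decoupling, on average over the sample size. Generalized linear models with product priors are solved in [BKMMZ19].

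For deep networks, a Gaussian equivalence was conjectured in [CKZ23] and proved in [CTBB25] when $n$ is proportional to the dimension. With quadratically many samples, [MTMKZ24] studies quadratic activations, and [BCNPS25] studies deep networks under a Gaussian hypothesis. A conditional Gaussian equivalence for features trained by one gradient step appears in [DKLPS24]. These works concern particular models and often compute the risk, which we do not. Our structure theorem holds for general priors, and the limits it describes are usually not Gaussian.

Our proofs use the theory of Gaussian polynomials [CW01, NP05, PT05, K18]. In particular, Lemma 5 is a variant of the closure theorem of Herry, Malicet and Poly [HMP24]; a related decomposition is due to De and Servedio [DS14].

## 2 Main results

### 2.1 Problem setup

**Regression under a general prior.** For each $n$, let $P$ be a law on $\mathbb R^d$ and let $\pi$ be the law of a jointly measurable random function $f=f_\theta$, with $\theta$ in a standard Borel space. The function $f\sim\pi$, the inputs $x_i\sim P$ and the noises $\tau_i\sim N(0,1)$ are independent, and $D=(x_i,y_i)_{i\le n}$. We write $x\sim P$ for a fresh input, $\mathbb E_x$ for integration over $x$ alone, $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean norms.

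**Assumption 1.** The noise level $\sigma>0$ is fixed and $\sup_n\mathbb Ef(x)^4<\infty$.

This assumption is in force throughout. Otherwise $d$, $P$ and $\pi$ may vary arbitrarily with $n$, and $o(1)$ refers to $n\to\infty$.

**Training error and prediction error.** For a square-integrable estimator $g=g(\cdot\,;D)$, let
$$\mathsf{Train}(g)=\mathbb E\,\frac1n\sum_i(g(x_i)-y_i)^2,\qquad \mathsf{Train}_1(g)=\mathbb E\,\frac1n\sum_i|g(x_i)-y_i|.$$
Let the test input $x'$ repeat a uniformly chosen training input with probability $\kappa\in[0,1]$, and be fresh otherwise. We write $\mathsf{Cost}_\kappa(g)$ for the excess of $\mathbb E(g(x')-f(x'))^2$ over its infimum. The usual case is $\kappa=0$, where the infimum is $\mathsf{Pred}^*=\mathbb E\mathsf V$.

**Smoothness.** A square-integrable function $Y$ of at most countably many independent standard Gaussians has a Hermite expansion $Y=\sum_{k\ge0}Y_k$. A *weight sequence* is a nondecreasing sequence $a_k\in[1,\infty]$ with $a_0=1$ and $a_k\to\infty$. We set
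$$\|Y\|_a^2=\sum_k a_k\|Y_k\|^2,\qquad\text{with }\infty\cdot0=0.$$
Polynomials of degree at most $q$ correspond to $a_k=1$ for $k\le q$ and $a_k=\infty$ for $k>q$. The weights $a_k=e^{c\sqrt k}$ give a dimension-free form of real analyticity. Note that $\mathbb E\|f\|_a^2$ depends on the prior only through the kernel $\mathbb E[f(x)f(x')\mid x,x']$.

### 2.2 Reduction to the Bayes predictor

As in [CB26], an estimator whose training error differs from that of $\hat f$ pays in prediction error.

**Proposition 1.**

1. Every estimator satisfies $\mathsf{Cost}_\kappa(g)\ge\kappa\big(\sqrt{\mathsf{Train}(g)}-\sqrt{\mathsf{Train}(\hat f)}\big)^2$.
2. If $f$ and $g$ take values in a deterministic linear space of square-integrable functions of dimension at most $\gamma n$, then
$$\mathsf{Cost}_0(g)\ge\lambda^{-1}\big(\mathsf{Train}_1(g)-\mathsf{Train}_1(\hat f)\big)^2,\qquad\lambda=(1+4\sqrt\gamma)^2.$$

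Some restriction of this kind is unavoidable. If $\kappa=0$ and $P$ has no atoms, an unrestricted estimator can be altered at the training inputs at no cost.

### 2.3 Structure of the predictive law

Let $\langle\cdot\rangle$ denote posterior expectation given the first $n-1$ samples. The *predictive law* $\nu_x$ is the law of $f(x)$ under this posterior. For $U\sim\nu$ and an independent $Z\sim N(0,1)$, put
$$T(\nu)=\mathbb E\big(\mathbb E[Z\mid U+\sigma Z]\big)^2\in[0,1].$$
The residual $y_n-\hat f(x_n)$ equals $\sigma\mathbb E[\tau_n\mid D]$. By exchangeability of the samples,
$$\mathsf{Train}(\hat f)=\sigma^2\,\mathbb E\,T(\nu_x).\tag{1}$$
Memorization thus requires $\nu_x$ to be nearly flat at scale $\sigma$. We need to know which predictive laws can occur.

Let $G,G'$ be independent sequences of i.i.d. standard Gaussians. For $F=F(G,G')$, let $\nu^F$ be the conditional law of $F$ given $G$, and let $v(F)=\mathbb E\operatorname{Var}(F\mid G)$. Given the data, $\nu_x$ is a random probability measure through $x$, and $\nu^F$ is one through $G$. Fix a metric $\mathrm d$ for convergence in law of random probability measures.

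**Theorem 1.** Let $P=N(0,I_d)$, and suppose $\sup_n\mathbb E\|f\|_a^2<\infty$ for some weight sequence $a$. There are functions $F_n(G,G')$, chosen measurably from the data and with $\|F_n\|_a<\infty$, such that in probability
$$\mathrm d(\nu_x,\nu^{F_n})\to0,\qquad \mathsf V-v(F_n)\to0,\qquad \mathbb E_xT(\nu_x)-\mathbb E_GT(\nu^{F_n})\to0,\tag{2}$$
and
$$\big(\|F_n\|_a^2-\langle\|f\|_a^2\rangle\big)_+\to0.\tag{3}$$

Here $G$ represents the features of the test input that have been learned, and $G'$ those that have not. The unlearned features act as fresh Gaussian noise, even for a discrete prior. By (3), this noise passes through a function no rougher than $f$.

**Remark 1.** Every polynomial $F$ in finitely many variables occurs. Split $x=(x^{(1)},x^{(2)})$ and take $f(x)=F(x^{(1)},\Theta x^{(2)})$, where $\Theta$ has uniformly random orthonormal rows and $d/n\to\infty$. The data then reveal only a vanishing part of $\Theta$.

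### 2.4 Training error of the Bayes predictor

We call the priors *flat* if $f\in C^2$, $\sup_n\mathbb E|\nabla f(x)|^4<\infty$ and $\mathbb E\|\nabla^2f(x)\|_{\rm op}^4\to0$.

**Theorem 2.**

**(a)** For any input law, $\mathsf{Train}(\hat f)/\sigma^2\ge\mathsf R-o(1)$.

Now let $P=N(0,I_d)$.

**(b)** For flat priors, (2) holds with $F_n$ affine, and $\mathsf{Train}(\hat f)/\sigma^2=\mathsf R+o(1)$.

**(c)** For priors on polynomials of degree at most $q$,
$$\mathsf{Train}(\hat f)/\sigma^2\le C_q\,\mathsf R^{1/(2q)}+o(1),$$
where $C_q$ depends only on $q$.

**(d)** For all $c,S,v,\varepsilon>0$ there is $\sigma_0=\sigma_0(c,S,v,\varepsilon)>0$ with the following property. If $\sigma\le\sigma_0$ and $\mathbb E\sum_ke^{c\sqrt k}\|f_k\|^2\le S$, then
$$\mathsf{Train}(\hat f)/\sigma^2\le\varepsilon+\mathbb P(\mathsf V\le v)+o(1).$$

By (a) and (c), the optimal predictor in a polynomial model memorizes if and only if $\mathsf V\gg\sigma^2$ with high probability. By (d), in an analytic model at low noise it either learns the function or memorizes the labels. Linear functions are flat, so (b) includes the intermediate regime of [CB26] for Gaussian designs.

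Parts (c) and (d) are both sharp.

**Proposition 2.** Let $f(x)=\chi(\theta^\top x)$, with $\theta$ uniform on the unit sphere, $d=2n$ and $P=N(0,I_d)$. Then $\mathsf V\ge\frac12\operatorname{Var}\chi(Z)-o_{\mathbb P}(1)$ for every $\sigma$. Moreover:

1. If $\chi(z)=z^q$ with $q\ge2$, then $\mathsf{Train}(\hat f)\ge c_q\sigma^{2+1/q}$ for all $n$ and all small $\sigma$.
2. For every $\alpha\in(0,\frac12)$ and $\varepsilon>0$, there is a nonconstant bounded $\chi$ with $\sum_ke^{k^\alpha}\|\chi_k\|^2<\infty$ such that $\mathsf{Train}(\hat f)\ge(1-\varepsilon)\sigma^2$ for all $n$ and all small $\sigma$.

In the first example the training error has order exactly $\sigma^{2+1/q}$, in contrast with the order $\sigma^4$ in [CDK22, CB26]. The second shows that full memorization can fail for infinitely differentiable functions. Partial memorization persists much more generally, and does not need Gaussian inputs.

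**Theorem 3.** Suppose $P$ has a density and satisfies $\operatorname{Ent}_P(h^2)\le2\,\mathbb E|\nabla h|^2$ for Lipschitz $h$. Suppose that $\mathbb E\operatorname{Lip}(f)<\infty$ for each $n$, and that $\mathbb E(|\nabla f(x)|^2-L^2)_+\to0$. Then
$$\frac{\mathsf{Pred}^*}{\sigma^2+L^2}-o(1)\ \le\ 1-\frac{\mathsf{Train}(\hat f)}{\sigma^2}\ \le\ \frac{\mathsf{Pred}^*}{\sigma^2+\mathsf{Pred}^*}+o(1).$$

The middle term is the fraction of the noise that is memorized. The hypotheses on $f$ hold for any prior on $L$-Lipschitz functions, though only the typical size of the gradient matters. The two bounds coincide for Gaussian inputs and $f(x)=\theta^\top x$, with $\theta$ uniform on the sphere of radius $L$ and $d/n\to\infty$.

### 2.5 Consequences for other estimators

We first give the regime in which memorization is necessary.

**Corollary 1.** Fix $\varepsilon>0$. Assume either the setting of Theorem 2(c) with $C_q\mathsf R^{1/(2q)}\le\varepsilon/8$, or that of Theorem 2(d) with $\mathbb P(\mathsf V\le v)\to0$ and $\sigma\le\sigma_0(c,S,v,\varepsilon/8)$. Then for large $n$,
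$$\mathsf{Train}(g)\ge\varepsilon\sigma^2\ \Longrightarrow\ \mathsf{Cost}_\kappa(g)\ge\tfrac\kappa4\,\mathsf{Train}(g).$$
In the setting of Proposition 1(2), also $\mathsf{Train}_1(g)^2\ge\varepsilon\sigma^2$ implies $\mathsf{Cost}_0(g)\ge\mathsf{Train}_1(g)^2/(4\lambda)$.

*Proof.* For large $n$ we have $\mathsf{Train}_1(\hat f)^2\le\mathsf{Train}(\hat f)\le\varepsilon\sigma^2/4$. Apply Proposition 1. ∎

The regime in which overfitting is harmful needs no smoothness.

**Corollary 2.** If $\limsup_n\mathsf{Pred}^*<\varepsilon^2\sigma^2$, then for large $n$,
$$\mathsf{Cost}_\kappa(g)\ge\kappa\big((1-\varepsilon)\sigma-\sqrt{\mathsf{Train}(g)}\big)_+^2.$$
In the setting of Proposition 1(2), also $\mathsf{Cost}_0(g)\ge\lambda^{-1}\big((\sqrt{2/\pi}-\varepsilon)\sigma-\mathsf{Train}_1(g)\big)_+^2$.

*Proof.* By Theorem 2(a), $\mathbb E(\hat f(x_i)-f(x_i))^2=\sigma^2-\mathsf{Train}(\hat f)\le\mathsf{Pred}^*+o(1)$. So the residuals of $\hat f$ are within $\varepsilon\sigma$ of $\sigma\tau_i$ in $L^2$. Apply Proposition 1. ∎

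## 3 Examples with differing architectures

In this section $P=N(0,I_d)$ and $\chi$ is the activation function.

### 3.1 Analytic networks with arbitrary first-layer weights

Consider
$$f(x)=\frac1{\sqrt K}\sum_{j=1}^Ks_j\,\chi(w_j^\top x),\tag{4}$$
where the $s_j$ are independent fair signs, independent of the unit vectors $w_j$.

**Proposition 3.** Suppose $\|\chi^{(j)}\|_\infty\le(Cj)^j$ for all $j\ge1$. Then Theorem 2(d) applies to (4), with $c$ and $S$ depending only on $\chi$, for every width $K$ and every joint law of the $w_j$.

This covers tanh, sigmoid, softplus and GELU activations. The weights may be sparse, quantized or of low rank.

### 3.2 Deep networks

Take a fully connected network of fixed depth, with no biases, a linear scalar output and independent centered Gaussian weights. The input dimension and the hidden widths tend to infinity, at any rate relative to $n$.

**Proposition 4.**

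1. Suppose the widths are comparable to $d$, the weights have variance $1/\text{fan-in}$, and $\chi\in C^2$ has bounded first and second derivatives. Then the priors are flat. Hence $\mathsf{Train}(\hat f)=\mathbb E[\sigma^4/(\sigma^2+\mathsf V)]+o(1)$.
2. Suppose $\chi$ is the ReLU, with weight variance $1/d$ in the first layer and $2/\text{fan-in}$ afterwards. Then $\mathbb Ef(x)^2=1$ and
$$1-\mathsf{Train}(\hat f)/\sigma^2\ge\mathsf{Pred}^*/(1+\sigma^2)-o(1).$$

At low noise, the second statement says that the fraction of the noise that is memorized is at least the fraction of the signal that is not learned.

### 3.3 A threshold at the parameter count

**Proposition 5.** In (4), let the $w_j$ be i.i.d. uniform on the sphere, with $K\asymp d$ and $Kd/n\to\gamma\in(0,\infty)$. Let $\chi\in C^2$ be non-affine, with $\chi',\chi''$ bounded and $\mathbb E\chi(Z)=0$.

1. If $\gamma>1$, then $\limsup_n\mathsf{Train}(\hat f)\le C\sigma^{4-2/\gamma}$ for all $\sigma\le1$, with $C$ independent of $\sigma$.
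2. If $\gamma<1$, then $\limsup_{\sigma\to0}\limsup_n\mathsf{Train}(\hat f)/\sigma^2\ge1-\gamma$.

So the optimal training error is $o(\sigma^2)$ when there are more parameters than samples, and is not when there are fewer.

## 4 Examining the predictive law

This section presents the steps behind Theorems 1–3. Their proofs are in Appendix D.

### 4.1 The scalar problem

**Lemma 1.** The functional $T$ is continuous under weak convergence, and $T(\nu)\ge\sigma^2/(\sigma^2+\operatorname{Var}\nu)$, with equality for Gaussian $\nu$. If $\nu$ has density $\rho$, then
$$T(\nu)\le\tfrac12\,\mathbb E\big[Z^2\,\|\rho(\cdot+2\sigma Z)-\rho\|_{L^1}\big].$$

### 4.2 Decoupling at every sample size

Write $\langle\cdot\rangle_+$ for the posterior given all $n$ samples, and $\mathsf V^-=\mathbb E_x\operatorname{Var}\nu_x$. The next lemma holds even at a phase transition.

**Lemma 2.** Let $h=h_n(f)$ take values in a separable Hilbert space, with $\|h\|^s$ uniformly integrable for some $s\in\{1,2\}$. Then $\mathbb E\|\langle h\rangle_+-\langle h\rangle\|^s\to0$. In particular, $\mathbb E|\mathsf V-\mathsf V^-|\to0$.

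Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and write $\operatorname{Cov}(A,B)=\langle AB\rangle-\langle A\rangle\langle B\rangle$. From now on, $x$ and $x'$ are independent fresh inputs.

**Lemma 3.** Let $\psi_j=m_j*\phi_\sigma$ for fixed bounded measurable functions $m_1,m_2:\mathbb R\to\mathbb C$. Then
$$\mathbb E\,\big|\operatorname{Cov}\big(\psi_1(f(x)),\psi_2(f(x'))\big)\big|^2\to0.$$
In particular, this holds for $\psi_j(u)=e^{\mathrm i\omega_ju}$.

### 4.3 Exchanging the function and the input

Consider a deterministic sequence of input laws $P_n$ and laws $\Pi_n$ on functions. Define $\langle\cdot\rangle$, $\nu_x$ and $\mathsf V^-$ using $\Pi_n$ in place of the posterior. We call the sequence *decoupled* if, for all rational $\omega,\omega'$,
$$\mathbb E_{x,x'}\big|\operatorname{Cov}\big(e^{\mathrm i\omega f(x)},e^{\mathrm i\omega'f(x')}\big)\big|^2\to0.$$

**Lemma 4.** Suppose the sequence is decoupled and $\langle\mathbb E_xf(x)^4\rangle$ is bounded. Let $A_n$ be sets with $\liminf_n\Pi_n(A_n)>0$. Then the following hold along a subsequence.

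1. The measure $\nu_x$ converges in law to a random measure $\nu$, and $\mathsf V^-\to\mathbb E\operatorname{Var}\nu$.
2. There are deterministic functions $f_{n,1},f_{n,2},\ldots\in A_n$ such that $(f_{n,b}(x))_{b\ge1}$ converges in law to a sequence $(Y_b)_{b\ge1}$ that is conditionally i.i.d. with law $\nu$.

In the second statement, the only randomness is in $x$. The next lemma shows that smoothness in $x$ survives the limit.

**Lemma 5.** For each $n$, let $(Y_{n,j})_{j\ge1}$ be functions of a standard Gaussian sequence with $\|Y_{n,j}\|_{a^{(j)}}^2\le S_j$. Here the weight sequences $a^{(j)}$ and the constants $S_j$ do not depend on $n$. If $(Y_{n,j})_j$ converges in law, then the limit is the law of a family of functions of a standard Gaussian sequence that satisfies the same bounds.

## 5 Discussion

In the linear theory of [CB26], memorization is driven by the smoothness of the prior. With random inputs, it is enough that the regression function be smooth and not yet learned. The degree of smoothness then determines whether the training error is of order $\sigma^4$, of order $\sigma^{2+1/q}$, or a constant fraction of $\sigma^2$. The Gaussian results also cover generated inputs $x=\Psi(z)$ with $z$ Gaussian, provided $f\circ\Psi$ satisfies the hypotheses, because revealing the latent variables does not change the posterior.

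Our results have three limitations. The $o(1)$ terms and the threshold $\sigma_0$ come from compactness and are not explicit. We do not compute $\mathsf V$. Finally, the passage from $\hat f$ to nearly optimal estimators requires one of the two conditions of Proposition 1. Without them, for instance for a deep network tested only on fresh inputs, our statements concern the Bayes predictor itself.

## Appendix A. Technical lemmas

We use Gaussian integration by parts, the Gaussian Poincaré inequality and hypercontractivity without comment. The last implies that all $L^p$ norms with $1\le p<\infty$ are equivalent on Gaussian polynomials of bounded degree. We also need the following published results.

**Lemma 6** ([NP05, PT05]). Let $I_{q_j}(t_{n,j})$, $j\le r$, be multiple Wiener integrals of fixed orders with symmetric kernels, whose covariance matrix tends to the identity. If the contractions satisfy $\|t_{n,j}\otimes_st_{n,j}\|\to0$ for all $j$ and $1\le s<q_j$, then the vector converges in law to $N(0,I_r)$.

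**Lemma 7** ([CW01]; [K18, Cor. 5.2]). A nonconstant Gaussian polynomial $Y$ of degree at most $q$ has a density $\rho$, and
$$\mathbb P(|Y|\le\varepsilon\,\mathbb E|Y|)\le C_q\varepsilon^{1/q},\qquad\|\rho(\cdot+h)-\rho\|_{L^1}\le C_q\big(h^2/\operatorname{Var}Y\big)^{1/(2q)}.$$

**Lemma 8** ([C09, Thm. 2.2]). Let $x\sim N(0,I_d)$ and $h\in C^2$, with $\mathbb Eh(x)^4<\infty$ and $s^2=\operatorname{Var}h(x)>0$. The total variation distance from $h(x)$ to the Gaussian with the same mean and variance is at most
$$2\sqrt5\,s^{-2}\big(\mathbb E|\nabla h|^4\ \mathbb E\|\nabla^2h\|_{\rm op}^4\big)^{1/4}.$$

## Appendix B. Proofs for Section 2

These proofs use Lemmas 1–5, which are proved independently in Appendix D.

### B.1 Proof of Proposition 1

Conditioning on $D$ gives
$$\mathsf{Cost}_\kappa(g)=(1-\kappa)\,\mathbb E\|g-\hat f\|^2+\kappa\,\mathbb E\frac1n\sum_i(g(x_i)-\hat f(x_i))^2.$$
The first claim follows from the triangle inequality in $L^2$.

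For the second, let $\Lambda$ be the supremum of $\frac1n\sum_i|h(x_i)|$ over $h$ in the given space with $\|h\|\le1$. With independent signs $\epsilon_i$, symmetrization and contraction [LT91, Thm. 4.12] give
$$\|\Lambda\|\le1+4\,\Big\|\sup_h\Big|\frac1n\sum_i\epsilon_ih(x_i)\Big|\,\Big\|\le1+4\sqrt\gamma.$$
The last step follows by expanding in an orthonormal basis. Since $\hat f$ lies in the same space,
$$|\mathsf{Train}_1(g)-\mathsf{Train}_1(\hat f)|\le\mathbb E\big[\Lambda\,\|g-\hat f\|\big]\le\sqrt{\lambda\,\mathsf{Cost}_0(g)}.\qquad∎$$

### B.2 Proof of Theorem 1

**Part I: Reduction to a deterministic sequence.** By Lemma 2 we may replace $\mathsf V$ by $\mathsf V^-$. Let $\Delta_n$ be the infimum, over $F$ with $\|F\|_a<\infty$, of the sum of the absolute values of the four quantities in (2) and (3). These depend on $F$ through a point of a separable metric space. The infimum may therefore be taken over a fixed countable set, and a near-minimizer can be chosen measurably. It remains to show that $\Delta_n\to0$ in probability.

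The event
$$\langle\mathbb E_xf(x)^4\rangle+\langle\|f\|_a^2\rangle\le B\tag{5}$$
has probability $1-O(1/B)$, uniformly in $n$. Place the data sets for all $n$ on one probability space. By Lemma 3, every subsequence has a further subsequence along which the posteriors are almost surely decoupled. It is therefore enough to prove that $\Delta_n\to0$ for every deterministic decoupled sequence satisfying (5). Since subsequences of such a sequence are of the same kind, it suffices to prove $\liminf_n\Delta_n=0$.

**Part II: Realizing the posterior samples.** Pass to a subsequence with $\langle\|f\|_a^2\rangle\to S$, and fix $\varepsilon>0$. By Markov's inequality, Lemma 4 applies with $A_n=\{\|f\|_a^2\le S+\varepsilon\}$. It gives a random measure $\nu$ and a conditionally i.i.d. sequence $(Y_b)$.

By Lemma 5, we may realize $(Y_b)$ as functions of a standard Gaussian sequence $G$, with $\|Y_b\|_a^2\le S+\varepsilon$. The measure $\nu$ is the almost sure limit of the empirical measures of the $Y_b$, so it is a function $\nu(G)$.

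**Part III: Realizing one further sample.** For bounded continuous $\psi$, the variables $\psi(Y_b)-\int\psi\,d\nu$ are bounded and pairwise orthogonal. They therefore tend weakly to zero in $L^2$. It follows that, as $b\to\infty$, the family $(Y_b,G_1,G_2,\dots)$ converges in law to $(Y_\infty,G_1,G_2,\dots)$, where $Y_\infty$ has conditional law $\nu(G)$ given $G$.

Apply Lemma 5 to this convergence, using the weights $(1,1,\infty,\infty,\dots)$ for each $G_i$. We obtain a realization on a Gaussian space in which $\|Y_\infty\|_a^2\le S+\varepsilon$ and each $G_i$ has degree one. The $G_i$ are centered and orthonormal. Complete them to an orthonormal basis $(G,G')$ of the linear functions, adding unused variables if necessary. This change of basis preserves $\|\cdot\|_a$.

Then $Y_\infty=F(G,G')$ for some $F$, and $\nu^F=\nu(G)$. By Lemmas 1 and 4, the three quantities in (2) tend to zero for this $F$ along the subsequence. The quantity in (3) has limit at most $\varepsilon$. As $\varepsilon$ is arbitrary, $\liminf_n\Delta_n=0$. ∎

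### B.3 Proof of Theorem 2

**Part I: The lower bound.** By (1), Lemma 1 and Jensen's inequality in $x$, we have $\mathsf{Train}(\hat f)/\sigma^2\ge\mathbb E[\sigma^2/(\sigma^2+\mathsf V^-)]$. Lemma 2 gives (a).

**Part II: Flat priors.** Repeat the reduction of B.2, with the infimum over affine $F$ and without the term (3). We may assume that the deterministic sequence also has $\langle\mathbb E_x|\nabla f|^4\rangle$ bounded and $\langle\mathbb E_x\|\nabla^2f\|_{\rm op}^4\rangle\to0$. Apply Lemma 4 with
$$A_n=\{\mathbb E_x|\nabla f|^4\le B',\ \ \mathbb E_x\|\nabla^2f\|_{\rm op}^4\le\varepsilon_n\},$$
where $B'$ is large and $\varepsilon_n\to0$ slowly.

By Lemma 8, every finite linear combination of the $Y_b$ is Gaussian or constant. So $(Y_b)$ is an exchangeable Gaussian sequence, and it has the law of $(\mu+sG_1+\sqrt v\,G'_b)_b$ for constants $\mu,s,v$. Hence $\nu$ has the law of $\nu^F$ for $F=\mu+sG_1+\sqrt v\,G'_1$. This proves (2). For affine $F$ we have $T(\nu^F)=\sigma^2/(\sigma^2+v(F))$, and (b) follows from (1).

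**Part III: Polynomials.** Let $F$ have degree at most $q$, with $v=v(F)>0$, and put $s^2(G)=\operatorname{Var}(F\mid G)$. Expand $F$ in Hermite polynomials of $G'$. This shows that $s^2$ is a sum of squares of polynomials in $G$ of degree at most $q-1$. Thus $s^2$ has mean $v$ and degree at most $2q-2$.

If $s^2$ is not constant, Lemma 7 gives $\mathbb P(s^2\le\varepsilon v)\le C_q\varepsilon^{1/(2q-2)}$. Since $\frac1{2q}<\frac1{2q-2}$, we get $\mathbb E(v/s^2)^{1/(2q)}\le C_q$. This bound is trivial if $s^2$ is constant. Now apply Lemmas 1 and 7 conditionally on $G$:
$$\mathbb E\,T(\nu^F)\le C_q\,\mathbb E(\sigma^2/s^2)^{1/(2q)}\le C_q(\sigma^2/v)^{1/(2q)}.$$
As $T\le1$, we obtain $\mathbb E\,T(\nu^F)\le C_q\big(\sigma^2/(\sigma^2+v)\big)^{1/(2q)}$ for all $v\ge0$, after enlarging $C_q$. Theorem 1, (1) and Jensen's inequality give (c).

**Part IV: Anticoncentration for analytic functions.** Let $a_k=e^{c\sqrt k}$. We claim that for all $c,S,v>0$,
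$$\lim_{\delta\to0}\ \sup\big\{\mathbb P(|Y|\le\delta):\ \|Y\|_a^2\le S,\ \|Y\|^2\ge v\big\}=0.\tag{6}$$

Otherwise there are $Y^{(n)}$ in this class with $\mathbb P(|Y^{(n)}|\le1/n)\ge\eta>0$, and we may assume they converge in law. Their squares are uniformly integrable, since the class is uniformly approximated in $L^2$ by polynomials of bounded degree. By Lemma 5, the limit is the law of some $Y$ with $\|Y\|_a^2\le S$, $\|Y\|^2\ge v$ and $\mathbb P(Y=0)\ge\eta$.

For each coordinate $i$ and each $j\ge0$,
$$\|\partial_i^jY\|^2\le\sum_kk^j\|Y_k\|^2\le S\,(2j)!\,c^{-2j}\le S\,(2/c)^{2j}(j!)^2.$$
Hence $\sum_j(c/4)^{2j}(j!)^{-2}\|\partial_i^jY\|^2<\infty$. By Fubini's theorem, the same sum is finite on almost every line in direction $i$. By Sobolev embedding, $Y$ agrees almost everywhere on such a line with a real analytic function, so its zero set on the line is null or conull.

The indicator of $\{Y=0\}$ therefore does not depend on coordinate $i$. This holds for every $i$, so the indicator is almost surely constant. Thus $Y=0$, contradicting $\|Y\|^2\ge v$.

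**Part V: Analytic priors.** Let $\mathcal F$ be the class of $F$ with $\|F\|_a^2\le S$ and $v(F)\ge v$. We show that
$$\lim_{\sigma\to0}\ \sup_{F\in\mathcal F}\mathbb E\,T(\nu^F)=0.\tag{7}$$
Let $\nabla'$ and $\mathcal L'$ be the gradient and the Ornstein–Uhlenbeck generator in $G'$, and let $\Gamma=|\nabla'F|^2$. The Poincaré inequality gives $\mathbb E\Gamma\ge v$.

Let $Y=\nabla'F\cdot G''$, with $G''$ a new Gaussian sequence. Then $\|Y\|^2=\mathbb E\Gamma$ and $\|Y_k\|^2\le k\|F_k\|^2$. So (6) applies to $Y$, with $c/2$ in place of $c$ and a larger $S$. Conditionally on $(G,G')$ we have $Y\sim N(0,\Gamma)$, so $\mathbb P(\Gamma\le\delta^2)\le2\,\mathbb P(|Y|\le\delta)$. Consequently
$$\eta(\delta):=\sup_{F\in\mathcal F}\mathbb E\frac{\delta}{\Gamma+\delta}\to0\qquad\text{as }\delta\to0.$$

Let $r(G,y)=\mathbb E[Z\mid G,\ F+\sigma Z=y]$ and $\psi_G(u)=\mathbb E_Z\operatorname{sign}r(G,u+\sigma Z)$. Then $|\psi_G|\le1$ and $|\psi_G'|\le1/\sigma$. Writing $r$ for $r(G,F+\sigma Z)$,
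$$\mathbb E|r|=\mathbb E[Z\operatorname{sign}r]=\sigma\,\mathbb E\psi_G'(F).$$
As in [NP13], split $1=\frac{\delta}{\Gamma+\delta}+\frac{\Gamma}{\Gamma+\delta}$ and integrate the second term by parts in $G'$:
$$\mathbb E\Big[\psi_G'(F)\frac\Gamma{\Gamma+\delta}\Big]=\mathbb E\Big[\psi_G(F)\Big(\frac{-\mathcal L'F}{\Gamma+\delta}+\frac{\nabla'\Gamma\cdot\nabla'F}{(\Gamma+\delta)^2}\Big)\Big]\le\frac{\mathbb E|\mathcal L'F|+2\,\mathbb E\|\nabla'^2F\|_{\rm HS}}\delta.$$
The numerator is at most $3(\sum_kk^2\|F_k\|^2)^{1/2}\le C(c,S)$. Therefore $\mathbb E|r|\le\eta(\delta)+C\sigma/\delta$. Take $\delta=\sqrt\sigma$. Since $\mathbb Er^4\le3$, Hölder's inequality gives $\mathbb E\,T(\nu^F)=\mathbb Er^2\le3^{1/3}(\mathbb E|r|)^{2/3}$. This proves (7).

Finally, take $F_n$ from Theorem 1. By Markov's inequality, $\|F_n\|_a^2\le2S/\varepsilon+1$ and $v(F_n)\ge v/2$ outside an event of probability at most $\varepsilon/2+\mathbb P(\mathsf V\le v)+o(1)$. By (7), applied with these constants, such $F_n$ satisfy $\mathbb E_GT(\nu^{F_n})\le\varepsilon/2$ once $\sigma\le\sigma_0$. Together with $T\le1$ and (1), this gives (d). ∎

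### B.4 Proof of Theorem 3

The upper bound follows from Theorem 2(a) and Jensen's inequality. For the lower bound, we show that the predictive laws inherit an averaged Poincaré inequality from $P$.

**Part I: A finite list of denoisers.** For a bounded, compactly supported $m$, let $\mathcal R_m(\nu)=\mathbb E(m(U+\sigma Z)-U)^2$ with $U\sim\nu$. Then
$$\mathcal R_m(\nu)=\int u^2\,d\nu+\int\varrho_m\,d\nu,\qquad\varrho_m(u)=(m^2*\phi_\sigma)(u)-2u\,(m*\phi_\sigma)(u).$$
Both $\varrho_m$ and $\varrho_m'$ are bounded, and $\inf_m\mathcal R_m(\nu)=\sigma^2(1-T(\nu))$.

The laws with fourth moment at most $B$ form a compact set on which $T$ and each $\mathcal R_m$ are continuous. So finitely many $m$ approximate the infimum uniformly on this set. Off this set we use $m=0$, which contributes $O(B^{-1/2})$ in expectation by Assumption 1. Hence, given $\varepsilon>0$, there are $m_1,\dots,m_N$, not depending on $n$, with
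$$\mathbb E\min_j\mathcal R_{m_j}(\nu_x)\le\sigma^2-\mathsf{Train}(\hat f)+\varepsilon.$$

Given the data and $x$, draw an index $J$ with probabilities
$$p(j\mid x)\propto\exp\big(-\beta\langle\varrho_{m_j}(f(x))\rangle\big),\qquad\beta=\varepsilon^{-1}\log(2N).$$
The Gibbs variational principle gives
$$\mathbb E\,\mathcal R_{m_J}(\nu_x)\le\sigma^2-\mathsf{Train}(\hat f)+2\varepsilon.\tag{8}$$
Also $|\nabla_x\log p(j\mid x)|\le2\beta\max_l\|\varrho_{m_l}'\|_\infty\langle|\nabla f(x)|\rangle$. Thus $\mathbb E|\nabla_x\log p(J\mid x)|^2\le C_\varepsilon$ for all large $n$.

**Part II: The inherited inequality.** Let $\psi_j=m_j*\phi_\sigma$. Given the data, $x$ and $J$, let $U\sim\nu_x$. We claim that
$$\mathbb E\operatorname{Var}_{\nu_x}(\psi_J)\le L^2\,\mathbb E\psi_J'(U)^2+o(1).\tag{9}$$

Let $B=1+\max_j\|\psi_j\|_\infty$, and fix $K\ge1$ and $0<t<1/B$. Draw $f_1,\dots,f_K$ independently from the posterior. Given these functions, $x$ and $J$, draw independent signs $W_b$ with means $t\psi_J(f_b(x))$. We bound the mutual information $I=I(x;J,W_1,\dots,W_K)$ in two ways, holding the data and the $f_b$ fixed.

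For the upper bound, write $I=\sum_{j,w}\operatorname{Ent}_P\,p(j,w\mid\cdot)$ and apply the log-Sobolev inequality to each term, as in [ALPC19]. The scores of $J,W_1,\dots,W_K$ are orthogonal, so
$$2I\le\mathbb E|\nabla_x\log p(J\mid x)|^2+\frac{t^2}{1-t^2B^2}\sum_b\mathbb E\big[\psi_J'(f_b(x))^2\,|\nabla f_b(x)|^2\big].$$
Now average over the data and the $f_b$. Each pair $(f_b,x)$ has the law of $(f,x)$, and the $\psi_j'$ are bounded. Hence
$$2\,\mathbb EI\le C_\varepsilon+\frac{Kt^2}{1-t^2B^2}\big(L^2\,\mathbb E\psi_J'(U)^2+o(1)\big).\tag{10}$$

For the lower bound, let $Q_b$ be conditional expectation given $(J,W_1,\dots,W_{b-1})$. This projection does not depend on $f_b$. The chain rule and Pinsker's inequality give
$$2I\ge t^2\sum_b\big\|(1-Q_b)\,\psi_J(f_b(x))\big\|^2.$$
Put $e_j(x)=\psi_j(f_b(x))-\langle\psi_j(f(x))\rangle$, which has mean zero over $f_b$. After averaging over $f_b$, the $b$-th term is at least $\mathbb E_{f_b}\|e_J\|^2-\mathbb E_{f_b}\|Q_be_J\|^2$. The first quantity equals $\mathbb E_{x,J}\operatorname{Var}_{\nu_x}(\psi_J)$.

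For the second, let $C_j(x,x')=\operatorname{Cov}(\psi_j(f(x)),\psi_j(f(x')))$. Sum over the values $s=(j,w_1,\dots,w_{b-1})$ of the conditioning variables. The Cauchy–Schwarz inequality and $p^2\le p$ give
$$\mathbb E_{f_b}\|Q_be_J\|^2=\sum_s\frac{\mathbb E_{x,x'}\big[p(s\mid x)\,p(s\mid x')\,C_j(x,x')\big]}{\mathbb E_x\,p(s\mid x)}\le2^K\sum_j\|C_j\|_{L^2(P\otimes P)}.$$
This tends to zero in mean by Lemma 3. Hence
$$2\,\mathbb EI\ge Kt^2\big(\mathbb E\operatorname{Var}_{\nu_x}(\psi_J)-o(1)\big).$$
Combine this with (10) and divide by $Kt^2$. Letting $n\to\infty$, then $K\to\infty$, then $t\to0$ proves (9).

**Part III: Conclusion.** The last step is a Cramér–Rao argument; see [KO25] for related MMSE bounds under a Poincaré inequality. Since $\sigma\psi_j'(u)=\mathbb E[Z\,m_j(u+\sigma Z)]$, we have $\operatorname{Var}m_j(u+\sigma Z)\ge\sigma^2\psi_j'(u)^2$. Put $\alpha_0^2=\mathbb E(\psi_J(U)-U)^2$ and $\alpha_1^2=\mathbb E\psi_J'(U)^2$. Then $\mathbb E\mathcal R_{m_J}(\nu_x)\ge\alpha_0^2+\sigma^2\alpha_1^2$.

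The triangle inequality for conditional standard deviations and (9) give
$$\sqrt{\mathsf{Pred}^*}\le\sqrt{\mathbb E\mathsf V^-}\le\alpha_0+L\alpha_1+o(1)\le\sqrt{(1+L^2/\sigma^2)\ \mathbb E\mathcal R_{m_J}(\nu_x)}+o(1).$$
Insert (8) and let $\varepsilon\to0$. ∎

### B.5 Proof of Proposition 2

**Part I: The posterior variance.** Reveal $X\theta$, where $X$ is the design matrix. The component of $\theta$ in $\ker X$ remains uniform on a sphere, so two conditionally independent copies of $\theta$ have inner product tending to $\frac12$. The resulting posterior variance tends in $L^1$ to
$$\sum_{k\ge1}(1-2^{-k})\|\chi_k\|^2\ge\tfrac12\operatorname{Var}\chi(Z).$$
Its conditional expectation given $D$ is at most $\mathsf V$, which proves the first assertion.

**Part II: The training error.** Let $U=f(x_1)$, which has the law of $\chi(Z)$. For smooth compactly supported $\zeta$, the Cauchy–Schwarz inequality gives
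$$\frac{\mathsf{Train}(\hat f)}{\sigma^2}\ge\frac{\big(\mathbb E[\tau_1\zeta(y_1/\sigma)]\big)^2}{\mathbb E\zeta(y_1/\sigma)^2}=\frac{\big(\mathbb E(\zeta*\phi_1)'(U/\sigma)\big)^2}{\mathbb E(\zeta^2*\phi_1)(U/\sigma)}.\tag{11}$$

Let $\chi(z)=z^q$. As $\sigma\to0$, the density of $\sigma^{-1/q}\operatorname{Law}(U/\sigma)$ increases to $\mu(u)=c|u|^{1/q-1}$, restricted to $u>0$ when $q$ is even. The function $\mu*\phi_1$ is positive and vanishes at infinity, so it is not constant. We can therefore choose $\zeta$ with $\int(\zeta*\phi_1)'\mu\ne0$. The right side of (11) is then of order $\sigma^{1/q}$, which proves claim 1.

For any $\chi$ with $\mathbb P(U=0)>0$, the right side of (11) tends to $\mathbb P(U=0)\,(\mathbb EZ\zeta(Z))^2/\mathbb E\zeta(Z)^2$ as $\sigma\to0$. The last ratio can be made arbitrarily close to 1. Take $1<s<1/(2\alpha)$. Let $\chi$ be a nonzero Gevrey bump function supported in a short interval, so that $\mathbb P(U=0)>1-\varepsilon$ and $\|\chi^{(j)}\|_\infty\le(Cj)^{sj}$.

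For $j\le k/2$ we have $(k/2)^j\|\chi_k\|^2\le\|\chi^{(j)}\|^2$. Choosing $j=\lfloor c\,k^{1/(2s)}\rfloor$ with $c$ small gives
$$\|\chi_k\|^2\le C'e^{-c\,k^{1/(2s)}}.\tag{12}$$
Since $1/(2s)>\alpha$, claim 2 follows. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 3

The random signs remove all cross terms, so $\mathbb E\|f_k\|^2=\|\chi_k\|^2$. They also give $\mathbb Ef(x)^4\le3\,\mathbb E\chi(Z)^4$. The derivation of (12) applies with $s=1$ and gives the required bound. ∎

### C.2 Proof of Proposition 4

**Part I: Smooth activations.** Let $u$ be the output weights and $z^l$ the preactivations of layer $l$. Let $J_l=\partial z^l/\partial x$, and let $b^l$ be the gradient of $f$ with respect to $\chi(z^l)$. The chain rule gives
$$\nabla^2f=\sum_lJ_l^\top\operatorname{diag}\big(\chi''(z^l_i)\,b^l_i\big)J_l.$$
We have $b^l=B_l^\top u$, where $B_l$ does not depend on $u$. The operator norms of $J_l$ and $B_l$ are at most $\Xi=C\prod_m(1+\|W_m\|_{\rm op})$, where the $W_m$ are the hidden weight matrices. All moments of $\Xi$ are bounded.

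Given $x$ and the hidden weights, each $b^l_i$ is a centered Gaussian with variance at most $C\Xi^2/d$. Hence $\mathbb E\|\nabla^2f\|_{\rm op}^4\le C(\log d/d)^2$. Also $|\nabla f|\le C\Xi|u|$, and $f(x)$ is conditionally a centered Gaussian with variance at most $C\Xi^2(1+|x|^2/d)$. So Assumption 1 holds and the priors are flat.

**Part II: ReLU.** We use the sign symmetry from [HN20]. Attach an independent fair sign to each hidden unit, and multiply its incoming and outgoing weights by that sign. This preserves the law of the network. In the gradient the signs cancel, except in the activation gates. Given the original weights, the gates are independent fair coins until some layer is entirely inactive, and in that case the gradient is zero.

We may therefore compute $|\nabla f(x)|^2$ with independent gates. It is then a product of independent factors. One is $\frac1d\sum_{i\le d}Z_i^2$, and each hidden layer of width $K$ contributes $\frac2K\sum_{i\le K}\xi_iZ_i^2$, with $\xi_i$ fair bits. Thus $|\nabla f(x)|^2\to1$ in $L^2$.

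In the forward direction, $f(x)^2$ is a product of independent factors $|x|^2/d$, $Z^2$, and $\frac2K\sum_i(Z_i)_+^2$ for each hidden layer. So $\mathbb Ef(x)^2=1$ and Assumption 1 holds. Apply Theorem 3 with $L=1$. ∎

### C.3 Proof of Proposition 5

Let $W$ have rows $w_j^\top$. Then $|\nabla f|\le C\|W\|_{\rm op}$ and $\|\nabla^2f\|_{\rm op}\le C\|W\|_{\rm op}^2/\sqrt K$, so the priors are flat. Assumption 1 holds as in C.1.

**Part I: A small-ball bound.** Let $\mathcal G$ be the event that $\|W\|_{\rm op}\le C_0$ and $\max_{i\ne j}|w_i^\top w_j|\le d^{-1/3}$. For large $C_0$, its probability tends to 1.

Since $\chi$ is not a polynomial, it has a normalized Hermite coefficient $\mu\ne0$ of some order $r\ge3$. Put $A=K^{-1/2}\sum_js_jw_j^{\otimes r}$. For two networks $f,\tilde f$ in $\mathcal G$, we have $\|f-\tilde f\|^2\ge\mu^2|A-\tilde A|^2$. Both $|A|^2$ and $|\tilde A|^2$ are at least $1-C_0^2d^{-1/3}$.

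For a unit vector $w$, at most $C_0^2d^{2/9}$ indices $l$ have $|w^\top\tilde w_l|\ge d^{-1/9}$. The Gram matrix of these $\tilde w_l$ has norm at most $1+C_0^2d^{-1/9}$. The remaining indices contribute at most $C_0^2d^{-1/9}$ to $\sum_l|w^\top\tilde w_l|^3$. This sum is therefore at most $\max_l|w^\top\tilde w_l|+o(1)$, uniformly. Using this to bound the inner product of $A$ and $\tilde A$ gives
$$\|f-\tilde f\|^2\ge\frac{\mu^2}K\sum_j\min_{l,\pm}|w_j\pm\tilde w_l|^2-o(1).$$

Fix $\varepsilon>0$ and let $\varepsilon_1=3\varepsilon/|\mu|$. For a unit vector $e$, the cap bound $\mathbb P(|w_j-e|\le t)\le t^{d-1}$ gives $\mathbb E\exp(-d|w_j-e|^2/\varepsilon_1^2)\le\varepsilon_1^{d-1}$. Given an $L^2$ ball of radius $\varepsilon$ that meets $\mathcal G$, fix $\tilde f$ in the intersection. Every other network in the intersection has $\frac1K\sum_j\min_{l,\pm}|w_j\pm\tilde w_l|^2\le\varepsilon_1^2$ for large $n$. Chernoff's bound now gives
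$$\sup_g\ \pi\big(\mathcal G\cap\{\|f-g\|\le\varepsilon\}\big)\le e^{Kd}\big(2K\varepsilon_1^{d-1}\big)^K=(e\varepsilon_1)^{\gamma n}e^{o(n)}.$$

**Part II: The case $\gamma>1$.** On $\mathcal G$, the Poincaré inequality bounds $\|f\|$. By Chebyshev's inequality, $\mathbb P(|y|^2\le Mn)\to1$ for a constant $M$ independent of $\sigma\le1$. The density of $y$ given $f$ and the inputs is at most $(2\pi\sigma^2)^{-n/2}$. Integrating over the ball $|y|^2\le Mn$ yields
$$\mathbb P(\|f-\hat f\|\le\varepsilon)\le o(1)+(eM/\sigma^2)^{n/2}(e\varepsilon_1)^{\gamma n}e^{o(n)}.$$
This tends to zero for $\varepsilon=c\,\sigma^{1/\gamma}$ with $c$ small. By the conditional Markov inequality, $\mathbb P(\mathsf V\le\varepsilon^2/2)\le2\,\mathbb P(\|f-\hat f\|\le\varepsilon)\to0$. Theorem 2(b) gives claim 1.

**Part III: The case $\gamma<1$.** Round each $w_j$ to a $\sigma$-net of the sphere with at most $(3/\sigma)^d$ points. The rounded network $\bar f$ satisfies $\mathbb E\|f-\bar f\|^2\le C\sigma^2$. Let $I(\sigma^2)$ be the mutual information between the weights and $y$, given the inputs. Conditioning on the signs and rounded weights, and using the Gaussian capacity bound,
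$$I(\sigma^2)\le K\log2+Kd\log(3/\sigma)+\tfrac n2\log(1+C).$$
Write $\mathsf{Train}_t$ for the training error of the Bayes predictor at noise variance $t$. The I-MMSE identity [GSV05] reads $I'(t)=-\frac n2(t-\mathsf{Train}_t)/t^2$. Hence
$$\limsup_n\int_{\sigma^2}^1\Big(1-\frac{\mathsf{Train}_t}t\Big)\frac{dt}t\le\gamma\log\frac1{\sigma^2}+C.$$
Apply Fatou's lemma, divide by $\log(1/\sigma^2)$ and let $\sigma\to0$. This gives claim 2. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Lemma 1

The best linear predictor of $Z$ from $U+\sigma Z$ gives the lower bound, and it is optimal for Gaussian $\nu$.

Let $p=\nu*\phi_\sigma$ and $r(y)=\mathbb E[Z\mid U+\sigma Z=y]$, so that $T(\nu)=\int r^2p$. Under weak convergence of $\nu$, both $p$ and $r$ converge pointwise, and $p$ converges in $L^1$ by Scheffé's lemma. Since $\int r^4p\le3$ always, $T(\nu)$ converges.

For the last claim, put $\rho_\pm=\rho(y\pm\sigma Z)$. By symmetry of $Z$, we have $rp=\frac12\mathbb E[Z(\rho_--\rho_+)]$ and $p=\frac12\mathbb E[\rho_-+\rho_+]$. The Cauchy–Schwarz inequality gives $(rp)^2\le p\cdot\frac12\mathbb E[Z^2|\rho_--\rho_+|]$. Divide by $p$ and integrate in $y$. ∎

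### D.2 Proof of Lemma 2

Conditional expectations are contractions, so by truncation and scaling we may assume $\|h\|\le1$. We may also assume $\sigma=1$.

**Part I: Sensitivity to one label.** For fixed inputs, write $M(y)=\langle h\rangle_+$. Bayes' formula shows that $M$ is smooth. Its derivatives $\partial_iM$ and $\partial_i^2M$ are the posterior covariances of $h$ with $f(x_i)-\hat f(x_i)$ and with its square. Since $f(x_i)-\hat f(x_i)=\mathbb E[\tau_i\mid D]-\tau_i$, they have finite moments of all orders.

Let $\ell=\|h(f)-M(y)\|^2\le4$. Integrating by parts twice in $\tau_i$,
$$\mathbb E[(\tau_i^2-1)\ell]=\mathbb E\,\partial_i^2\ell=2\,\mathbb E\|\partial_iM\|^2-2\,\mathbb E\big[(h-M)\cdot\partial_i^2M\big].$$
The last term vanishes, because $\partial_i^2M$ is a function of $D$. Sum over $i$ and use exchangeability:
$$2n\,\mathbb E\|\partial_nM\|^2=\mathbb E\big[(|\tau|^2-n)\ell\big]\le4\sqrt{2n}.$$
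Thus $\mathbb E\|\partial_nM\|^2\le3/\sqrt n$.

**Part II: Removing that label.** Condition on the first $n-1$ samples and on $x_n$. Regard $M$ as a function of $y_n$, which has density $p=\nu_{x_n}*\phi_1$. Its conditional mean is $\langle h\rangle$. With $y_n'$ a conditionally independent copy of $y_n$,
$$\mathbb E\|\langle h\rangle_+-\langle h\rangle\|^2=\tfrac12\,\mathbb E\|M(y_n)-M(y_n')\|^2.$$
Outside an event of probability $O(A^{-2})$, we have $\nu_{x_n}([-A,A])\ge\frac12$ and $y_n,y_n'\in[-A,A]$. Then $p\ge\phi_1(2A)/2$ on $[-A,A]$, so
$$\|M(y_n)-M(y_n')\|^2\le2A\int_{-A}^A\|\partial_nM\|^2\le\frac{4A}{\phi_1(2A)}\int\|\partial_nM\|^2\,p.$$
Take expectations, let $n\to\infty$, and then let $A\to\infty$. This proves the first claim.

Finally, $\mathsf V=\langle\|f\|^2\rangle_+-\|\langle f\rangle_+\|^2$, and $\mathsf V^-$ has the same form with $\langle\cdot\rangle$. Apply the first claim to $h=\|f\|^2$ with $s=1$, and to $h=f\in L^2(P)$ with $s=2$. ∎

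### D.3 Proof of Lemma 3

Let $h=\psi_1\circ f\in L^2(P;\mathbb C)$. Given the first $n-1$ samples and $x_n$, the conditional expectation of $(\langle h\rangle_+-\langle h\rangle)\,m_2(y_n)$ equals that of $(h-\langle h\rangle)\,m_2(y_n)$. Integrating out $\tau_n$, this is $\operatorname{Cov}(h,\psi_2(f(x_n)))$. Taking $x'=x_n$, the quantity in the lemma is therefore at most $\|m_2\|_\infty^2\,\mathbb E\|\langle h\rangle_+-\langle h\rangle\|^2$. This tends to zero by Lemma 2.

For the last assertion, take $m_j(y)=e^{\sigma^2\omega_j^2/2}e^{\mathrm i\omega_jy}$. ∎

### D.4 Proof of Lemma 4

The fourth-moment bound makes the laws of $\nu_x$ tight, so we can pass to a convergent subsequence. The same bound allows variances to be approximated, uniformly in $L^1$, by variances of bounded truncations. Hence $\mathsf V^-\to\mathbb E\operatorname{Var}\nu$.

The second claim follows from a second-moment argument in the manner of [DF84]. Draw $f_1,f_2,\dots$ independently from $\Pi_n$. For $\omega\in\mathbb Q^K$, let
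$$\Phi_n(\omega)=\mathbb E_x\exp\Big(\mathrm i\sum_{b\le K}\omega_bf_b(x)\Big).$$
Its mean is $\mathbb E_x\prod_b\int e^{\mathrm i\omega_bu}\,\nu_x(du)$, which tends to $\Phi(\omega)=\mathbb E\exp(\mathrm i\sum_b\omega_bY_b)$. Its variance is
$$\mathbb E_{x,x'}\Big[\prod_b\big\langle e^{\mathrm i\omega_bf(x)}e^{-\mathrm i\omega_bf(x')}\big\rangle-\prod_b\big\langle e^{\mathrm i\omega_bf(x)}\big\rangle\big\langle e^{-\mathrm i\omega_bf(x')}\big\rangle\Big].$$
By telescoping, this is at most $\sum_b\mathbb E_{x,x'}|\operatorname{Cov}(e^{\mathrm i\omega_bf(x)},e^{-\mathrm i\omega_bf(x')})|$, which tends to zero. So $\Phi_n(\omega)\to\Phi(\omega)$ in probability.

Intersect $A_n$ with $\{\|f\|\le B\}$ for large $B$, keeping $\Pi_n(A_n)\ge\eta>0$. Drawing the $f_b$ from $\Pi_n(\cdot\mid A_n)$ changes the law of the first $K$ functions by a density at most $\eta^{-K}$. Convergence in probability is therefore preserved. Along a further subsequence it is almost sure, simultaneously for all $K$ and all $\omega\in\mathbb Q^K$.

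Fix one such realization. The vectors $(f_{n,b}(x))_{b\le K}$ are tight, and their characteristic functions converge to $\Phi$ on a dense set. This proves the second claim. ∎

### D.5 Proof of Lemma 5

For polynomials with a common degree bound, this is [HMP24, Thm. 3.1]. We need a separate bound for each coordinate, so we give a proof.

**Part I: Polynomials.** Fix a free ultrafilter $\mathcal U$ on the integers. Let $\mathcal A_q$ be the space of $L^2$-bounded sequences $(U_n)$, where $U_n$ is a polynomial of degree at most $q$ on the $n$-th Gaussian space. Give it the inner product $\lim_{\mathcal U}\mathbb EU_nU_n'$ and identify sequences at distance zero. It is a Hilbert space, being an ultraproduct of Hilbert spaces. By hypercontractivity, multiplication $\mathcal A_r\times\mathcal A_s\to\mathcal A_{r+s}$ is well defined and continuous. The joint law of finitely many elements is defined as the $\mathcal U$-limit of their joint laws.

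For $q\ge1$, call an element of $\mathcal A_q$ *primitive of order $q$* if it is orthogonal to $\mathcal A_{q-1}$ and to all products $\mathcal A_r\cdot\mathcal A_{q-r}$ with $1\le r<q$. By orthogonal decomposition and induction on $q$, every element of $\mathcal A_q$ is a limit of linear combinations of products of primitives whose orders sum to at most $q$. These combinations are polynomials of degree at most $q$ in the primitives.

A primitive of order $q$ is orthogonal to $\mathcal A_{q-1}$, so it is represented by multiple integrals $I_q(t_n)$ with symmetric kernels. The product formula gives
$$\mathbb E\big[I_q(t_n)\,I_r(u)\,I_{q-r}(u')\big]=q!\ t_n\cdot(u\otimes u').$$
Choose unit tensors $u,u'$ that nearly maximize the right side for each $n$. Orthogonality to products then shows that $t_n$, viewed as an operator between tensors of orders $r$ and $q-r$, has operator norm tending to zero along $\mathcal U$. Since $\|t_n\otimes_rt_n\|\le\|t_n\|_{\rm op}\|t_n\|$, all contractions tend to zero as well.

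For finitely many orthonormal primitives, we can extract an ordinary subsequence along which the contractions, covariances and joint laws converge to their $\mathcal U$-limits. By Lemma 6, their joint law is standard Gaussian.

Any countable family in $\bigcup_q\mathcal A_q$ involves only countably many primitives. Primitives of different orders are orthogonal, and we orthonormalize within each order to obtain $\xi_1,\xi_2,\dots$. For a standard Gaussian sequence $G$, the map $p(\xi)\mapsto p(G)$ on polynomials preserves joint laws and $L^2$ norms. It extends by continuity to the whole family. It sends each member lying in $\mathcal A_q$ to a polynomial in $G$ of degree at most $q$.

**Part II: General functions.** Apply Part I to the truncations of $Y_{n,j}$ at degree $m$, for all $j$ and $m$. Call their images $Y_j^{(m)}$. The truncation errors have squared norm at most $S_j/a^{(j)}_{m+1}$, uniformly in $n$. Hence $Y_j^{(m)}$ converges in $L^2$ to some $Y_j$, and $(Y_j)_j$ has the required law.

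Let $e_m(Y)$ be the squared $L^2$ distance from $Y$ to the polynomials of degree at most $m$. Then
$$\|Y_j\|^2\le\lim_{\mathcal U}\|Y_{n,j}\|^2,\qquad e_m(Y_j)\le\|Y_j-Y_j^{(m)}\|^2\le\lim_{\mathcal U}e_m(Y_{n,j}).$$
For $M\ge1$ and $\bar a_k=\min(a^{(j)}_k,M)$, summation by parts gives
$$\sum_k\bar a_k\|Y_k\|^2=\|Y\|^2+\sum_{m\ge0}(\bar a_{m+1}-\bar a_m)\,e_m(Y).$$
The right side is a finite sum with nonnegative coefficients, so it is at most $S_j$ for $Y=Y_j$. Letting $M\to\infty$ completes the proof. ∎
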